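\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\CV}{LsoCV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\title{Uniform optimality of leave-subject-out cross-validation\\ over penalty parameters and working correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-subject-out cross-validation (CV) is known to approximate the squared error loss of a penalized spline fit to longitudinal data when the penalty parameters and the working correlation matrix are fixed in advance. This does not cover the values that CV selects. We prove that the approximation is uniform over a continuum of both quantities, so that the selected fit is asymptotically as accurate as the best candidate. For well-conditioned additive models with bounded cluster sizes, it suffices that the errors have a moment of order above two, that subject leverages are small, and that the minimal total risk $r_n$ diverges faster than the number of correlation parameters. The last requirement is sharp. With Gaussian errors, CV can optimize over unstructured $T\times T$ working correlations when $T^2=o(r_n)$, and it can lose a fixed fraction of efficiency when $T^2/r_n$ has an arbitrarily small positive limit. For sub-Gaussian errors we also allow large clusters, ill-conditioned correlations and overlapping penalties.
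\end{abstract}

\section{Introduction}

Nonparametric fits to longitudinal or clustered data involve two choices: how much to smooth, and how to weight the observations within a subject. Leave-subject-out cross-validation (LsoCV), due to Rice and Silverman (1991), can be used for both. This paper studies the estimator obtained when both choices are made from the data.

Subject $i$, $1\le i\le n$, contributes a response vector $y_i\in\mathbb R^{n_i}$. We condition on the covariates and assume that
\begin{equation}
y_i=\mu_i+\eps_i,\qquad \E\eps_i=0,\qquad \operatorname{cov}(\eps_i)=\Sigma_i,
\end{equation}
with independent $\eps_1,\dots,\eps_n$. In additive and varying-coefficient models, a basis expansion of $m$ unknown functions gives an approximation $\mu_i\approx X_i\beta$, $\beta\in\mathbb R^p$, which need not be exact. The estimate of $\beta$ minimizes
\begin{equation}\label{pls}
\sum_{i=1}^n(y_i-X_i\beta)^TW_i^{-1}(y_i-X_i\beta)+\sum_{k=1}^m\lambda_k\beta^TS_k\beta .
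\end{equation}
Here the $S_k$ are positive semi-definite penalty matrices, and the $W_i$ are working correlation matrices in the sense of Liang and Zeger (1986).

Xu and Huang (2012) proved that, apart from a term that does not depend on $(W,\lambda)$, the LsoCV score equals the squared error loss up to a relative error $o_p(1)$. Their Theorem 2.2 concerns one predetermined $W$ and one nonrandom $\lambda$, and it assumes fourth moments and balanced leverages. It justifies comparing a fixed number of candidates. It does not apply to the minimizer of the score over a continuum, nor to a $W$ estimated from the same responses.

Results about the minimizer are classical for independent observations. Li (1986) treated one ridge parameter under normal errors, Li (1987) and Andrews (1991) treated discrete families, and Kneip (1994) treated ordered smoothers. Later oracle inequalities cover kernel ridge paths [Arlot and Bach (2009)], jointly diagonalizable multi-task penalties [Solnon, Arlot and Bach (2012)], finite unions of ordered families [Bellec and Yang (2019)], several penalties tuned on a validation sample [Feng and Simon (2019)], and smooth families tuned by Stein's risk estimate under a known Gaussian covariance [Barnhard (2026)]. For longitudinal data, Gao et al.\ (2016) and Yu, Zhang and Liang (2025) proved optimality of cross-validated weights for averaging a finite list of models. Young and Shah (2024) choose a parametric working covariance in generalized linear models by minimizing an estimated variance. None of these results covers the family \eqref{pls}. As $W$ varies, its hat matrices are neither symmetric nor commuting, and the $\Sigma_i$ are unknown.

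We first show that the theorem of Xu and Huang (2012) holds with any moment of order above two and without balanced leverages. Our main result then makes it uniform in $(W,\lambda)$. The size of the family of working correlations enters through an entropy integral $d_n$, which is at most of the order of the number of correlation parameters. For well-conditioned additive models the requirement is $1+d_n=o(r_n)$, where $r_n$ is the smallest total risk among the candidates. There is no logarithmic factor, $r_n$ may diverge arbitrarily slowly, and $\lambda$ may range over all of $[0,\infty)^m$. With bounded cluster sizes, heavy-tailed errors need the same condition as Gaussian errors.

We also show that $o(r_n)$ cannot be replaced by a small multiple of $r_n$. In a Gaussian example, the conditions of Xu and Huang (2012) hold for every candidate and the true correlation is a candidate, but the LsoCV minimizer is inefficient.

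Section~\ref{s2} gives the conditions and the optimality theorems. Section~\ref{s3} extends them to the approximate criterion used in computation, and Section~\ref{s4} gives the lower bound. All proofs are in the Appendix.

\section{Leave-subject-out cross validation}\label{s2}

Write $W=\diag(W_1,\dots,W_n)$ and $\theta=(W,\lambda)$, and let $\hat\beta^{[-i]}$ minimize \eqref{pls} with subject $i$ omitted. The criterion is
\[
\CV(\theta)=\frac1n\sum_{i=1}^n\|y_i-X_i\hat\beta^{[-i]}\|^2 .
\]
The candidates form an arbitrary nonrandom set $\Theta\subset\cW\times[0,\infty)^m$, where $m\ge1$ and $\cW$ is a family of positive definite block diagonal matrices. All these objects may change with $n$.

The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$ and the nuclear norm by $\|\cdot\|_*$. For a matrix $F$ partitioned by subjects, $F_{ij}$ is a block, $F_{\cdot i}$ is a block column, and $F_d=\diag(F_{11},\dots,F_{nn})$.

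\subsection{Loss function}

Stack the subjects to form $Y,\mu,\eps\in\mathbb R^N$ and $X$, where $N=\sum_in_i$, and let $\Sigma=\diag(\Sigma_1,\dots,\Sigma_n)$. Put
\[
V=W^{-1},\quad S_\lambda=\sum_k\lambda_kS_k,\quad M=X^TVX+S_\lambda,\quad A=XM^{-1}X^TV,\quad b=(I-A)\mu .
\]
We assume that $\Sigma$ is positive definite and that $M$ is invertible on $\Theta$. The loss and the risk are
\[
L(\theta)=\frac1n\|AY-\mu\|^2,\qquad R(\theta)=\E L(\theta)=\frac1n\{\|b\|^2+\tr(A\Sigma A^T)\}.
\]
The minimal total risk is $r_n=\inf_{\Theta}nR(\theta)$.

\subsection{Regularity conditions}

Let $\kappa=\kappa_n\ge\max(3,m)$ be such that the eigenvalues of $\Sigma$ and of every $W\in\cW$ lie in $[1/\kappa,\kappa]$. Following Xu and Huang (2012), we measure the noise level by
\[
\xi=\sup_{W\in\cW}\lambda_{\max}(\Sigma W^{-1})\lambda_{\max}(W).
\]
Let $e_i=\Sigma_i^{-1/2}\eps_i$. The constants $K$ and $\alpha$ below do not depend on $n$.

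\medskip\noindent\emph{Condition 1.} For some $\alpha\in(2,4]$, $\E|u^Te_i|^\alpha\le K$ for all $i$ and all unit vectors $u$.

\medskip\noindent\emph{Condition 1$'$.} $\E\exp(u^Te_i)\le\exp(K\|u\|^2/2)$ for all $i$ and all $u$.

\medskip\noindent\emph{Condition 2.}
\[
h_n:=\sup_{\theta\in\Theta}\max\Bigl\{\max_i\tr A_{ii},\ \max_i\|A_{ii}\|_F,\ \frac{\tr(A_d\Sigma A_d^T)}{nR(\theta)}\Bigr\}\to0 .
\]

\noindent\emph{Condition 3.} The matrix $X=(X^{(1)},\dots,X^{(m)})$ has full column rank, and $S_k$ involves only the coefficients of $X^{(k)}$. Moreover, $\sum_k\|v_k\|^2\le\kappa\|\sum_kv_k\|^2$ whenever each $v_k$ lies in the column space of $X^{(k)}$.

\medskip
Conditions 1 and 1$'$ are alternatives. Neither assumes independence within a subject.

Condition 2 asks that subject leverages be small, but they need not be comparable with one another. Lemma~\ref{hat} gives
\begin{equation}\label{lev}
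\|A_{ii}\|_F^2\le\|W\|\,\|W^{-1}\|(\tr A_{ii})^2,\qquad \tr(A_d\Sigma A_d^T)\le\xi\sum_i(\tr A_{ii})^2 .
\end{equation}
For a single $\theta$, Condition 2 therefore follows from Conditions 2(i), 4 and 5 of Xu and Huang (2012).

Condition 3 says that each function has its own penalty and that concurvity is bounded by $\kappa$. Unpenalized columns may be placed in any block. For $m=1$ it requires only full rank.

To measure the size of $\cW$, let $\cN(u)$ be the least number of operator norm balls of radius $u$, centered in $\cW$, that cover $\cW$. For $a\ge1$ define
\[
d_n(a)=\int_0^1\log\cN(u/a)\,du,\qquad d_n=d_n(1).
\]
A change of variable gives $d_n(a)\le a\,d_n$. If $\cW$ is a $\kappa$-Lipschitz image of a subset of the unit ball of a $q$-dimensional normed space, the volume bound $\cN(u)\le(1+2\kappa/u)^q$ gives
\begin{equation}\label{par}
d_n(a)\le q\{1+\log(3\kappa a)\}.
\end{equation}
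Suppose that $\kappa$ is bounded. Then $d_n=O(1)$ for the compound symmetry and autoregressive families with bounded $n_i$, and for their union, while $d_n=O(T^2)$ for an unstructured correlation over $T$ visits.

\subsection{An example: Additive penalized splines}

Under Condition 3, let $s_{k1}\le\dots\le s_{kp_k}$ be the positive eigenvalues of the $k$th penalty relative to $X^{(k)T}X^{(k)}$. Let $P$ be the orthogonal projection onto the column space of $X$, and write $P\mu=\sum_kX^{(k)}\beta^{(k)}$. Let $\Upsilon_k$ be the squared distance from $X^{(k)}\beta^{(k)}$ to the unpenalized part of the column space of $X^{(k)}$.

\begin{proposition}\label{ex}
Let $\kappa$ be bounded and let Condition 3 hold. Suppose that
\begin{enumerate}
\item[(i)] $\max_i\tr P_{ii}\to0$;
\item[(ii)] $c_1j^{2q_k}\le s_{kj}/s_{k1}\le c_2j^{2q_k}$ for fixed $c_1,c_2>0$ and $q_k>1/2$;
\item[(iii)] $p_k\to\infty$ and $\Upsilon_k\to\infty$ for some $k$.
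\end{enumerate}
Then, for $\Theta=\cW\times[0,\infty)^m$, Condition 2 holds and $r_n\to\infty$.
\end{proposition}

Assumption (ii) is the usual eigenvalue growth for a penalty on the $q_k$th derivative; see Claeskens, Krivobokova and Opsomer (2009). Assumption (iii) describes a component with a growing number of knots whose true function is not annihilated by its penalty.

\subsection{Optimality of leave-subject-out CV}

The property to be established is
\begin{equation}\label{U}
\sup_{\theta\in\Theta}\Bigl|\frac{L(\theta)}{R(\theta)}-1\Bigr|=o_p(1),\qquad
\sup_{\theta\in\Theta}\frac{|\CV(\theta)-L(\theta)-\eps^T\eps/n|}{L(\theta)}=o_p(1).
\end{equation}
We begin with a single candidate.

\begin{theorem}\label{point}
If $\Theta$ has one element, Conditions 1 and 2 hold, and $\xi=o(r_n)$, then \eqref{U} holds.
\end{theorem}

By \eqref{lev}, this contains Theorem 2.2 of Xu and Huang (2012). The next theorem is our main result.

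\begin{theorem}\label{main}
There is an absolute constant $c$ such that, under Condition 2, \eqref{U} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Conditions 1 and 3 hold, $\max_in_i\le\kappa$, and $\kappa^{c/(\alpha-2)}(1+d_n)=o(r_n)$.
\item[(b)] Conditions 1$'$ and 3 hold, and $\xi\{d_n(\kappa^c)+m\log(\kappa+r_n)\}=o(r_n)$.
\item[(c)] Condition 1$'$ holds, and $\xi\{d_n(\kappa^c)+m\log(\kappa+r_n+N+p)\}=o(r_n)$.
\end{enumerate}
When $\kappa$ is bounded, the rate conditions in \textup{(a)} and \textup{(b)} are both equivalent to
\begin{equation}\label{thr}
1+d_n=o(r_n).
\end{equation}
\end{theorem}

Cases (b) and (c) place no separate bound on the cluster sizes. By \eqref{par}, the conditioning of a parametric family enters them only through $\xi$ and $\log\kappa$. Case (c) allows any $X$ and any $S_k$, and so includes tensor product penalties.

\begin{corollary}\label{sel}
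Under the assumptions of Theorem~\ref{main}, let $\hat\Theta$ be a data-dependent set that is contained in $\Theta$ with probability tending to one. If $\hat\theta\in\hat\Theta$ satisfies $\CV(\hat\theta)\le\inf_{\hat\Theta}\CV+o_p(r_n/n)$, then
\[
\frac{L(\hat\theta)}{\inf_{\hat\Theta}L}\to1\quad\text{and}\quad\frac{R(\hat\theta)}{\inf_{\hat\Theta}R}\to1\qquad\text{in probability.}
\]
\end{corollary}

\begin{remark}
The choice $\hat\Theta=\Theta$ corresponds to joint selection of $W$ and $\lambda$. In the setting of Proposition~\ref{ex}, with bounded $n_i$ and Condition 1, joint minimization over all penalty parameters and any family with $d_n=O(1)$ is asymptotically optimal. The family need not contain the true correlation.
\end{remark}

\begin{remark}\label{plug}
The choice $\hat\Theta=\{\theta\in\Theta:W=\hat W\}$ covers an estimate $\hat W$ computed from the same responses. Suppose that $\kappa$ is bounded and that an unstructured $\hat W$ is within $\delta_n$ of a nonrandom matrix with probability tending to one. Then $\cW$ may be restricted to that ball, for which the volume bound gives $d_n=O(T^2\delta_n)$.
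\end{remark}

\section{Efficient computation}\label{s3}

\subsection{Shortcut formula}

Let $\hat e=(I-A)Y$. Lemma 3.1 of Xu and Huang (2012) states that
\begin{equation}\label{short}
n\CV(\theta)=\|(I-A_d)^{-1}\hat e\|^2 .
\end{equation}
Under Condition 2, for large $n$, this inverse and all the leave-out fits exist throughout $\Theta$.

\subsection{Uniform accuracy of the approximate criterion}

The Newton algorithm of Xu and Huang (2012) is applied to
\[
\CV^*(\theta)=\frac1n\|\hat e\|^2+\frac2n\hat e^TA_d\hat e .
\]
Their Theorem 3.1 justifies this replacement at a fixed $\theta$. It is also valid uniformly.

\begin{theorem}\label{star}
In addition to the assumptions of Theorem~\ref{main}, suppose that
\begin{equation}\label{tr}
\sup_{\theta\in\Theta}\frac{\tr(A_d^T\Sigma A_d)}{nR(\theta)}\to0 .
\end{equation}
Then \eqref{U} and Corollary~\ref{sel} hold with $\CV^*$ in place of $\CV$.
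\end{theorem}

For bounded $\kappa$, \eqref{tr} follows from Condition 2, because both traces are within a factor $\kappa$ of $\|A_d\|_F^2$.

\section{The limit of correlation structure selection}\label{s4}

We now show that \eqref{thr} cannot be weakened in general. Let every subject have $T=2q$ visits, and let $u_1,\dots,u_T$ be the coordinate vectors of $\mathbb R^T$. The subjects are divided into cells $(s,j)$, $1\le s\le q$, $1\le j\le\ell$, with $\nu$ subjects in each. A subject in cell $(s,j)$ has mean $\beta_{sj}u_s$. Thus $p=q\ell$ and $n=p\nu$. This is a varying-coefficient model in which a treatment given at one visit has a piecewise constant effect. The errors are Gaussian with covariance
\[
\Sigma_0=\begin{pmatrix}I_q&I_q/2\\ I_q/2&I_q\end{pmatrix}.
\]
There is no penalty. The family $\cW$ consists of all $I_n\otimes W_0$, where $W_0$ is a correlation matrix with eigenvalues in $[1/3,3]$. Let $\hat W$ minimize LsoCV over $\cW$, with ties broken by a measurable rule that depends only on the function $\CV(\cdot)$.

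\begin{theorem}\label{lower}
Let $q\to\infty$ and $\nu\to\infty$. Then Conditions 1$'$, 2 and 3 hold with $\kappa=3$, $d_n=O(T^2)$, and $r_n=nR(\Sigma)=3p/4$.
\begin{enumerate}
\item[(i)] If $T^2/r_n\to0$, then $L(\hat W)/L(\Sigma)\to1$ in probability.
\item[(ii)] There are absolute constants $c_0,c_1>0$ such that, if $T^2/r_n\to y\in(0,c_0]$, then
\[
\Pr\{L(\hat W)\ge(1+c_1y)L(\Sigma)\}\to1 .
\]
\end{enumerate}
\end{theorem}

In this example every subject has leverage $1/\nu$, and Conditions 1--5 of Xu and Huang (2012) hold along every nonrandom sequence in $\cW$. The failure in (ii) thus comes from the minimization alone. The benchmark is one fixed candidate, namely generalized least squares with the true covariance. Remark~\ref{plug} shows that a plug-in correlation estimate is not subject to the same limit on $T$. We do not claim that the dependence on $\kappa$ in Theorem~\ref{main}, or the logarithm in case (c), is optimal.

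\appendix
\section*{Appendix: Technical proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}

Lemmas~\ref{hat} and~\ref{red} reduce the problem to four centered quadratic processes and lead to Theorem~\ref{point}. Lemmas~\ref{can}--\ref{chain} bound these processes for sub-Gaussian errors. Lemmas~\ref{mult} and~\ref{heavy} use only second moments and control the part of the errors removed by truncation. Theorems~\ref{main}, \ref{star} and~\ref{lower} are proved last.

The letter $C$ denotes a constant that may change from line to line. We write $x\lesssim y$ for $x\le C\kappa^Cy$. The exponent is always absolute, and the leading factor depends on $K$ and $\alpha$ only where Condition 1 or 1$'$ is used. Let $\Theta(r)=\{\theta\in\Theta:nR(\theta)\le r\}$. We take $n$ so large that $h_n\le1/2$ and, when \eqref{tr} is assumed, the ratio in \eqref{tr} is at most one. For symmetrization, contraction and Gaussian comparison we refer to Ledoux and Talagrand (1991).

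\begin{lemma}\label{hat}
We have $\kappa^{-1}\le\|\Sigma\|\le\xi\le\kappa^3$. For $W\in\cW$ and $G=XM^{-1}X^T$, \eqref{lev} holds, and
\[
\|G\|\le\kappa,\qquad\|A\|\le\kappa,\qquad\|A\Sigma^{1/2}\|^2\le\xi,\qquad\|A_{\cdot i}\Sigma_i^{1/2}\|_F^2\le\xi\tr A_{ii}.
\]
\end{lemma}

\begin{proof}
The bound $\|\Sigma\|\le\xi$ follows from $\Sigma\preceq\lambda_{\max}(\Sigma V)W$. The matrix $\tilde A=V^{1/2}GV^{1/2}$ satisfies $0\preceq\tilde A\preceq I$. Hence $\|\tilde A_{\cdot i}\|_F^2\le\tr\tilde A_{ii}=\tr A_{ii}$ and $\|\tilde A_{ii}\|_F\le\tr A_{ii}$. The remaining bounds follow from $G=W^{1/2}\tilde AW^{1/2}$, $A=W^{1/2}\tilde AV^{1/2}$ and $\|W^{1/2}\|^2\|V^{1/2}\Sigma^{1/2}\|^2\le\xi$.
\end{proof}

Put $J=(I-A_d)^{-1}$ and $B=J(A-A_d)$. Then $\|J\|\le2$, and $B$ has zero diagonal blocks. For a random vector $x$ with independent centered blocks, define
\begin{align*}
Z_1(\theta,x)&=x^T(Bx-Jb),& Z_2(\theta,x)&=\|Ax-b\|^2-\E\|Ax-b\|^2,\\
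Z_3(\theta,x)&=\|A_dx\|^2-\E\|A_dx\|^2,& Z_4(\theta,x)&=\|A_d^Tx\|^2-\E\|A_d^Tx\|^2 .
\end{align*}
The index $l$ of $Z_l$ ranges over $\{1,2,3\}$, or over $\{1,2,3,4\}$ when \eqref{tr} is assumed.

\begin{lemma}\label{red}
Under Condition 2, \eqref{U} follows from
\begin{equation}\label{Z}
\max_l\sup_{\theta\in\Theta}\frac{|Z_l(\theta,\eps)|}{nR(\theta)}=o_p(1).
\end{equation}
If \eqref{tr} also holds, so does the version of \eqref{U} for $\CV^*$.
\end{lemma}

\begin{proof}
All estimates below are uniform on $\Theta$. The identity $nL=nR+Z_2$ gives the first half of \eqref{U}. Let $\Delta=A\eps-b$, so that $\hat e=\eps-\Delta$, and let $w=(J-I)\hat e=JA_d\hat e$. Since $\|A_d\eps\|^2\le h_nnR+|Z_3|$,
\[
\|w\|\le2\|A_d\eps\|+2h_n\|\Delta\|=o_p(\sqrt{nR}).
\]
We have $J\hat e=\eps-(\Delta-w)$. Also $\Delta-w=B\eps-Jb$, because $I-J(I-A)=B$. By \eqref{short},
\[
n\CV-\|\eps\|^2-nL=-2Z_1-2\Delta^Tw+\|w\|^2=o_p(nR).
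\]
Finally, $w-A_d\hat e=A_dw$, so $n(\CV-\CV^*)=\|w\|^2+2(A_d^T\hat e)^Tw$. By \eqref{tr} and the bound on $Z_4$, $\|A_d^T\hat e\|\le\|A_d^T\eps\|+h_n\|\Delta\|=o_p(\sqrt{nR})$.
\end{proof}

If $x=\Sigma^{1/2}f$, each $Z_l$ has the form $f^TQf-\E f^TQf+v^Tf$. The pairs $(Q,v)$ are $(\Sigma^{1/2}Q'\Sigma^{1/2},\Sigma^{1/2}v')$, where $(Q',v')$ is, respectively,
\[
(B,-Jb),\qquad(A^TA,-2A^Tb),\qquad(A_d^TA_d,0),\qquad(A_dA_d^T,0).
\]
Define the norms
\[
\mathsf s(Q)=\|Q\|+\max_i\|Q_{ii}\|_*,\qquad
\mathsf w(Q,v)=\Bigl(\|Q\|_F^2+\sum_i\|Q_{ii}\|_*^2+\|v\|^2\Bigr)^{1/2}.
\]
For $\theta\in\Theta(r)$ and every $l$,
\begin{equation}\label{size}
\mathsf s(Q)\le C\xi,\qquad\mathsf w(Q,v)\le C\sqrt{\xi r}.
\end{equation}
For $l=1$ this holds because $Q_{ii}=0$, $\|(A-A_d)\Sigma^{1/2}\|\le2\sqrt\xi$ and $\|(A-A_d)\Sigma^{1/2}\|_F\le\|A\Sigma^{1/2}\|_F\le\sqrt r$. For $l\ge2$, $Q$ is positive semi-definite with $\|Q\|\le\xi$, $\tr Q_{ii}\le\xi$ and $\tr Q\le r$, by Lemma~\ref{hat} and the choice of $n$. In all cases $\|v\|\le2\sqrt{\xi r}$.

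\begin{proof}[Proof of Theorem~\ref{point}]
Take $f=e$ and $r=r_n$. The terms $\sum_{i\ne j}e_i^TQ_{ij}e_j$ and $v^Te$ have variances at most $2\|Q\|_F^2$ and $\|v\|^2$. By \eqref{size}, these are $O(\xi r)=o(r^2)$. For $l\ge2$, the spectral decomposition of $Q_{ii}$ and Minkowski's inequality give $\E(e_i^TQ_{ii}e_i)^{\alpha/2}\le K(\tr Q_{ii})^{\alpha/2}$. The inequality of von Bahr and Esseen (1965) states that $\E|\sum U_i|^t\le2\sum\E|U_i|^t$ for independent centered $U_i$ and $1\le t\le2$. It gives
\[
\E\Bigl|\sum_i(e_i^TQ_{ii}e_i-\tr Q_{ii})\Bigr|^{\alpha/2}\le C\xi^{\alpha/2-1}r=o(r^{\alpha/2}).
\]
Hence \eqref{Z} holds.
\end{proof}

Under Condition 3 we reparametrize each block so that $X^{(k)}$ has orthonormal columns and $S_k$ is diagonal. This leaves $A$ unchanged and gives $\kappa^{-1}I\preceq X^TX\preceq\kappa I$. Write $\mu=X\beta+\mu_\perp$ with $X^T\mu_\perp=0$, and set
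\begin{gather*}
D=(I+S_\lambda)^{-1},\qquad a=(I-D)\beta,\qquad\Gamma=X^TVX,\\
\Psi=D^{-1}M^{-1},\qquad z=(\Gamma-I)a+X^TV\mu_\perp .
\end{gather*}
The $k$th blocks $D^{(k)}$ and $a^{(k)}$ depend on $\theta$ only through $\lambda_k$.

\begin{lemma}\label{can}
Under Condition 3, for all $(W,\lambda)\in\cW\times[0,\infty)^m$, we have $\|\Psi\|+\|\Psi^{-1}\|\lesssim1$ and
\begin{gather}
M^{-1}=D\Psi=\Psi^TD=D-D(\Gamma-I)\Psi^TD,\qquad b=\mu_\perp+Xa-XM^{-1}z,\label{rep}\\
\|D\|_F+\|a\|+\|z\|+\|\mu_\perp\|\lesssim\|A\|_F+\|b\|.\label{cmp}
\end{gather}
\end{lemma}

\begin{proof}
The eigenvalues of $\Gamma$ lie in $[\kappa^{-2},\kappa^2]$, so $\|M^{-1}\|\le\kappa^2$. From $M=D^{-1}+\Gamma-I$ we obtain $\Psi=I-(\Gamma-I)M^{-1}$ and $\Psi^{-1}=I+(\Gamma-I)D$. This proves the norm bounds and, since $M$ is symmetric, the identities for $M^{-1}$. Next, $(I-A)X\beta=XM^{-1}S_\lambda\beta=X\Psi^Ta$, so
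\[
b=\mu_\perp+X(\Psi^Ta-M^{-1}X^TV\mu_\perp).
\]
Substituting for $\Psi^T$ gives the formula for $b$ in \eqref{rep}. The two terms in the last display are orthogonal. Hence $\|\mu_\perp\|\le\|b\|$, and then $\|a\|+\|z\|\lesssim\|b\|$. Finally, $\|D\|_F\lesssim\|M^{-1}\|_F\lesssim\|A\|_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ex}]
Let $t_k=(\lambda_ks_{k1})^{-1/(2q_k)}\in(0,\infty]$. By (ii),
\[
\sum_j(1+\lambda_ks_{kj})^{-1}\le C\min(p_k,t_k),\qquad
\sum_j(1+\lambda_ks_{kj})^{-2}\ge\frac{\min(p_k,t_k)-1}{(1+c_2)^2}.
\]
Take $k$ as in (iii) and fix $t>1$. If $t_k>t$, the second bound applies to $\|D\|_F^2$ with $t$ in place of $t_k$. If $t_k\le t$, then $\|a\|^2\ge\Upsilon_k/(1+t^{2q_k})^2$. By \eqref{cmp}, $\liminf r_n\ge(t-1)/C$ for every $t$, so $r_n\to\infty$.

The same two bounds give $\tr D\le C(1+\|D\|_F^2)$. Thus $\tr G\le C\tr D\le C(1+nR)$ by Lemma~\ref{can}. Since $G\preceq\kappa P$, both $\tr A_{ii}$ and $\|A_{ii}\|_F$ are at most $\kappa\tr G_{ii}\le\kappa^2\tr P_{ii}$. It follows that $\|A_d\|_F^2\le C(\max_i\tr P_{ii})\tr G=o(nR)$, uniformly in $\theta$.
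\end{proof}

Fix $r\ge\xi$, so that $r^{-1}\lesssim1$. Define
\[
|F|_r=\|F\|+\max_i\|F_{\cdot i}\|_F+r^{-1/2}\|F\|_F,\qquad
\rho(\theta,\theta')=|A-A'|_r+r^{-1/2}\|b-b'\| ,
\]
where primes indicate evaluation at $\theta'$. We have $|UF|_r\le\|U\|\,|F|_r$ for every $U$, and $|FU|_r\le\|U\|\,|F|_r$ for block diagonal $U$. Also $|F_d|_r=|F_d^T|_r\le|F|_r$. By Lemma~\ref{hat}, $|A|_r\lesssim1$ on $\Theta(r)$. Let $\Lambda(r)=\kappa+r$ if Condition 3 holds, and $\Lambda(r)=\kappa+r+N+p$ otherwise.

\begin{lemma}\label{part}
For $0<u\le1$, the set $\Theta(r)$ has a partition into at most $\cN(u)\{\Lambda(r)/u\}^{Cm}$ cells of $\rho$-diameter $\lesssim u$.
\end{lemma}

\begin{proof}
Assign to each $\theta=(W,\lambda)\in\Theta(r)$ a point $W^\circ$ of a minimal $u$-net of $\cW$ with $\|W-W^\circ\|\le u$. Let $\theta^\circ=(W^\circ,\lambda)$, which need not belong to $\Theta$. The matrix $M^\circ$ is invertible, because the null space of $M$ does not depend on $W$. The resolvent identity gives
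\[
G^\circ-G=G^\circ(V-V^\circ)G,\qquad A^\circ-A=G^\circ(V^\circ-V)(I-A).
\]
Since $\|V-V^\circ\|\le\kappa^2u$ and $|G|_r=|AW|_r\lesssim1$, the first identity yields $|A^\circ-A|_r\lesssim u$. The second yields $\|b^\circ-b\|\lesssim u\sqrt r$. Therefore $\rho(\theta,\theta^\circ)\lesssim u$ and $\|A^\circ\|_F+\|b^\circ\|\lesssim\sqrt r$.

It now suffices to fix $W=W^\circ$ and divide the values of $\lambda$ assigned to it into $\{\Lambda(r)/u\}^{Cm}$ classes, within each of which
\begin{equation}\label{cell}
\|A-A'\|_F+\|b-b'\|\lesssim u .
\end{equation}

Suppose first that Condition 3 holds. Then
\[
M^{-1}-M'^{-1}=M^{-1}(S_{\lambda'}-S_\lambda)M'^{-1}=\Psi^T(D-D')\Psi' .
\]
By Lemma~\ref{can}, the left side of \eqref{cell} is $\lesssim(1+\sqrt r)\|D-D'\|_F+\|a-a'\|$. Let $\phi_k(\lambda_k)=\|a^{(k)}\|^2-\|D^{(k)}\|_F^2$. The entries of $D^{(k)}$ are nonincreasing in $\lambda_k$, and $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$. Hence
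\[
\|D^{(k)}-D'^{(k)}\|_F^2+\|a^{(k)}-a'^{(k)}\|^2\le|\phi_k(\lambda_k)-\phi_k(\lambda_k')| .
\]
By \eqref{cmp}, $|\phi_k|\lesssim r$ for the values under consideration. Cut the range of each $\phi_k$ into intervals of length $u^2/\{m(1+r)\}$. This produces at most $\{(\kappa+r)/u\}^{Cm}$ classes, and they satisfy \eqref{cell}.

In the general case we count sign patterns, a device used for regularization parameters by Balcan et al.\ (2022). Each entry of $A$ or $b$ has the form $\pi(\lambda)/\det M(\lambda)$. Both polynomials have degree at most $p$, the denominator is positive, and the absolute value of the ratio is $\lesssim\sqrt r$. Compare each entry with all multiples $t$ of $u/N$ in that range. These comparisons are determined by the signs of $s\le\{\Lambda(r)/u\}^C$ polynomials $\pi-t\det M$. Any $s\ge m$ polynomials of degree at most $p$ in $m$ variables have at most $(8eps/m)^m$ sign vectors in $\{-1,0,1\}^s$ [Warren (1968); Goldberg and Jerrum (1995)]. Two values of $\lambda$ with the same sign vector give entries that differ by at most $u/N$, which implies \eqref{cell}.
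\end{proof}

The next lemma is a block form of the Hanson--Wright inequality. The proof follows Rudelson and Vershynin (2013); see also Chen and Yang (2021).

\begin{lemma}\label{hw}
Let $f_1,\dots,f_n$ be independent and centered, with
\begin{equation}\label{sg}
\E\exp(u^Tf_i)\le\exp(\tau^2\|u\|^2/2)\quad\text{for all $u$},
\end{equation}
where $\tau\ge1$. For all $Q$, $v$ and $t>0$, with probability at least $1-6e^{-t}$,
\[
|f^TQf-\E f^TQf+v^Tf|\le C\tau^2\{\mathsf w(Q,v)\sqrt t+\mathsf s(Q)t\}.
\]
\end{lemma}

\begin{proof}
The linear term is sub-Gaussian. By the singular value decomposition, $f_i^TQ_{ii}f_i$ has sub-exponential norm at most $C\tau^2\|Q_{ii}\|_*$, so Bernstein's inequality handles the diagonal terms.

Let $\mathcal I$ be a uniformly random set of subjects, and let $f_{\mathcal I}$ be $f$ with the other blocks set to zero. The off-diagonal sum equals $4\E_{\mathcal I}f_{\mathcal I}^TQf_{\mathcal I^c}$. Fix $\mathcal I$, let $Q_1$ be the corresponding submatrix, and let $g$ be standard Gaussian. Integrate over $f_{\mathcal I}$ using \eqref{sg}, linearize the resulting square by means of $g$, and integrate over $f_{\mathcal I^c}$. This gives
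\[
\E\exp(4s f_{\mathcal I}^TQf_{\mathcal I^c})\le\E\exp(8s^2\tau^4\|Q_1^Tg\|^2)\le\exp(16s^2\tau^4\|Q\|_F^2)
\]
whenever $32s^2\tau^4\|Q\|^2\le1$. Jensen's inequality in $\mathcal I$ and Chernoff's bound complete the proof.
\end{proof}

\begin{lemma}\label{chain}
Let $f$ be as in Lemma~\ref{hw}. Put $\cH(r)=d_n(\kappa^c)+m\log\Lambda(r)$, where $c$ is a sufficiently large absolute constant. For $r\ge\xi$ and $t\ge1$, with probability at least $1-Ce^{-t}$,
\[
\max_l\sup_{\Theta(r)}|Z_l(\theta,\Sigma^{1/2}f)|\le C\tau^2\Bigl[\sqrt{\xi r\{\cH(r)+t\}}+\xi\{\cH(r)+t\}\Bigr].
\]
\end{lemma}

\begin{proof}
Since $\|(F^TF')_{ii}\|_*\le\|F_{\cdot i}\|_F\|F'_{\cdot i}\|_F$, we have
\[
\mathsf s(F^TF')\le|F|_r|F'|_r,\qquad\mathsf w(F^TF',0)\le2\sqrt r\,|F|_r|F'|_r .
\]
Apply these bounds to $A^TA-A'^TA'=(A-A')^TA+A'^T(A-A')$ and to its analogues for $A_d$ and $A_d^T$. For $l=1$, use $\|J-J'\|\le4\|A-A'\|$ and the fact that $B-B'$ has zero diagonal blocks. For the linear terms, use $\|b\|\le\sqrt r$. As $\xi\ge1/\kappa$, it follows that for each $l$ and all $\theta,\theta'\in\Theta(r)$,
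\[
\xi^{-1}\mathsf s(Q-Q')+(\xi r)^{-1/2}\mathsf w(Q-Q',v-v')\lesssim\rho(\theta,\theta').
\]
By Lemma~\ref{part} with $u=2^{-j}\kappa^{-c}$, there are partitions $\mathcal P_j$, $j\ge0$, on whose cells the left side is at most $2^{-j}$. Since $\cN$ is monotone, $\sum_j2^{-j}\log|\mathcal P_j|\le C\cH(r)$.

Choose one point in each cell, and let $\theta_j$ represent the cell of $\mathcal P_j$ that contains $\theta$. The coefficients at $\theta_j$ converge to those at $\theta$, so
\[
Z_l(\theta)=Z_l(\theta_0)+\sum_{j\ge1}\{Z_l(\theta_j)-Z_l(\theta_{j-1})\}.
\]
Apply Lemma~\ref{hw} to the first term at level $t_0=t+\log|\mathcal P_0|$, using \eqref{size}. Apply it to the $j$th difference at level $t_j=t+j+\log(|\mathcal P_j||\mathcal P_{j-1}|)$. A union bound shows that, with probability at least $1-Ce^{-t}$,
\[
\sup_{\Theta(r)}|Z_l|\le C\tau^2\sum_{j\ge0}2^{-j}\bigl(\sqrt{\xi rt_j}+\xi t_j\bigr).
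\]
The result follows from $\sum_j2^{-j}t_j\le C\{\cH(r)+t\}$ and the Cauchy--Schwarz inequality.
\end{proof}

The next bound has a Gaussian dependence on the number of candidates, although only second moments are assumed. It combines clipping, contraction and Talagrand's inequality, as in the analysis of the trimmed mean by Lugosi and Mendelson (2021).

\begin{lemma}\label{mult}
Let $x_1,\dots,x_n$ be independent and centered with $\E\|x_i\|^2\le\sigma^2$, and let $F$ be a nonrandom matrix with $N$ columns. For a finite set $\mathcal U$ of block diagonal matrices of norm at most one,
\begin{equation}\label{fin}
\E\max_{U\in\mathcal U}\|FUx\|\le C\sigma\bigl(\|F\|_F+\|F\|\sqrt{\log|\mathcal U|}\bigr).
\end{equation}
Moreover, $\E\sup_{W\in\cW}\|FW^{-1}x\|\lesssim\sigma(\|F\|_F+\|F\|\sqrt{d_n})$.
\end{lemma}

\begin{proof}
Normalize so that $\sigma=\|F\|=1$, and put $t=(1+\log|\mathcal U|)^{-1/2}$. For a unit vector $u$, let
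\[
z_i=u^TF_{\cdot i}U_ix_i,\qquad\bar z_i=\|F_{\cdot i}^Tu\|\,\|x_i\| .
\]
Then $|z_i|\le\bar z_i$ and $\sum_i\E\bar z_i^2\le1$. Let $\psi$ be the projection of $\mathbb R$ onto $[-t,t]$, and let $\varsigma_i$ be independent random signs. By symmetrization, the left side of \eqref{fin} is at most
\[
2\E\max_U\zeta_U+2\E\sup_u\sum_i(\bar z_i-t)_+,\qquad\text{where }\zeta_U=\sup_u\sum_i\varsigma_i\psi(z_i).
\]

The second term does not involve $U$. Since $(z-t)_+\le z^2/(4t)$, another symmetrization gives
\[
\E\sup_u\sum_i(\bar z_i-t)_+\le\frac1{4t}+2\E\sup_u\sum_i\varsigma_i(\bar z_i-t)_+ .
\]
Given $x$, the $i$th summand is a $\|x_i\|$-Lipschitz function of $F_{\cdot i}^Tu$. Replace the signs by Gaussian variables and apply the Sudakov--Fernique inequality. The last expectation is then at most $C\E\|\sum_i\|x_i\|F_{\cdot i}g_i\|\le C\|F\|_F$, where the $g_i$ are independent standard Gaussian vectors.

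For the first term, contraction gives $\E\zeta_U\le C\E\|\sum_i\varsigma_iF_{\cdot i}U_ix_i\|\le C\|F\|_F$. The variable $\zeta_U$ is a supremum of sums of independent centered variables bounded by $t$, and each sum has variance at most one. For such a supremum, Talagrand's inequality [Klein and Rio (2005)] gives
\[
\Pr\{\zeta_U>2\E\zeta_U+C(\sqrt s+ts)\}\le e^{-s},\qquad s>0 .
\]
A union bound and integration yield $\E\max_U\zeta_U\le C(\|F\|_F+1/t)$. As $\|F\|_F\ge1$, this proves \eqref{fin}.

For the last claim, approximate $W$ by points $W_{(j)}$ of minimal $2^{-j}$-nets, and write
\[
W^{-1}=W_{(0)}^{-1}+\sum_{j\ge1}(W_{(j)}^{-1}-W_{(j-1)}^{-1}).
\]
The $j$th term has norm $\lesssim2^{-j}$ and takes at most $\cN(2^{-j})^2$ values. Apply \eqref{fin} to each term, and use $\sum_j2^{-j}\sqrt{\log\cN(2^{-j})}\le C\sqrt{d_n}$.
\end{proof}

\begin{lemma}\label{heavy}
Assume Condition 3, and let $r\ge1+d_n$. Let the pairs $(x_i,y_i)$ be independent across $i$ and centered, with $\E\|x_i\|^2\le\sigma_x^2$ and $\E\|y_i\|^2\le\sigma_y^2$. With suprema taken over $\Theta(r)$,
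\begin{align}
\E\sup(\|Ax\|+\|A_dx\|+\|A_d^Tx\|)&\lesssim\sigma_x\sqrt r,\label{h1}\\
\E\sup|x^TJb|&\lesssim\sigma_xr,\label{h2}\\
\E\sup|x^TBy|^{1/2}&\lesssim(\sigma_x\sigma_yr)^{1/2}.\label{h3}
\end{align}
\end{lemma}

\begin{proof}
We express all the hat matrices through a single matrix $F$. Let $\underline\lambda_k=\inf_{\Theta(r)}\lambda_k$, and let $D_0,a_0$ be the values of $D,a$ at $\underline\lambda$. By monotonicity and continuity in each block, \eqref{cmp} and $m\le\kappa$ give $\|D_0\|_F+\|a_0\|\lesssim\sqrt r$.

For $\theta\in\Theta(r)$, let $\pi_k=\underline\lambda_k/\lambda_k\in[0,1]$, with $0/0=1$. Let $\Pi$ be the diagonal matrix equal to $\pi_k$ on block $k$, and let $H=D_0^{-1}D$, so that $\|H\|\le1$. An entrywise calculation gives $D_0-D=(I-\Pi)D_0(I-D)$. Together with \eqref{rep}, this yields
\begin{equation}\label{fac}
a=a_0+D_0(I-\Pi)a,\qquad M^{-1}=\Pi D_0+D_0U_1D_0=D_0U_2=U_2^TD_0 .
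\end{equation}
Here $U_1=(I-\Pi)H-H(\Gamma-I)\Psi^TH$ and $U_2=H\Psi$, and both have norm $\lesssim1$.

The matrix $F=D_0X^T$ does not depend on $\theta$. It satisfies $\|F\|\lesssim1$ and $\|F\|_F\lesssim\sqrt r$. Define
\[
\Phi(x)=\|Fx\|+\sup_{W\in\cW}\|FVx\|+\Bigl(\sum_i\|F_{\cdot i}\|_F^2\|x_i\|^2\Bigr)^{1/2}.
\]
By Lemma~\ref{mult}, $\E\Phi(x)\lesssim\sigma_x\sqrt r$. Since $A=XU_2^TFV$, we have $\|A_{ii}\|\lesssim\|F_{\cdot i}\|_F$, and each of the three norms in \eqref{h1} is $\lesssim\Phi(x)$. This proves \eqref{h1}.

Next, $J=I+A_dJ$, so \eqref{rep} and \eqref{fac} give
\[
x^TJb=x^T(\mu_\perp+Xa_0)+(Fx)^T\{(I-\Pi)a-U_2z\}+(A_d^Tx)^TJb .
\]
The first term does not depend on $\theta$ and has standard deviation $\lesssim\sigma_x\sqrt r$. The other two are $\lesssim\sqrt r\,\Phi(x)$ in absolute value. This proves \eqref{h2}.

For \eqref{h3}, write $B=(A-A_d)+A_dJ(A-A_d)$. The second summand contributes $\lesssim\Phi(x)\Phi(y)$. By \eqref{fac},
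\[
A=\sum_k\pi_kP_kV+F^TU_1FV,\qquad P_k=X^{(k)}D_0^{(k)}X^{(k)T}.
\]
The matrix $F^TU_1FV$ contributes $\lesssim\Phi(x)\Phi(y)$. So does its block diagonal part, by the Cauchy--Schwarz inequality. Hence
\[
\sup|x^TBy|\lesssim\Phi(x)\Phi(y)+\sum_k\sup_{W\in\cW}\Bigl|\sum_{i\ne j}x_i^T(P_k)_{ij}V_jy_j\Bigr| .
\]
As in Lemma~\ref{hw}, the inner sum equals $4\E_{\mathcal I}x_{\mathcal I}^TP_kVy_{\mathcal I^c}$. Condition on $\mathcal I$ and $x_{\mathcal I}$. Apply Lemma~\ref{mult} to the one-row matrix $x_{\mathcal I}^TP_k$ and the independent vector $y_{\mathcal I^c}$. The expectation of the $k$th supremum is then
\[
\lesssim\sigma_y(1+\sqrt{d_n})\,\E\|P_kx_{\mathcal I}\|\le\sigma_x\sigma_y(1+\sqrt{d_n})\|P_k\|_F\lesssim\sigma_x\sigma_yr .
\]
Since $\E\{\Phi(x)\Phi(y)\}^{1/2}\le\{\E\Phi(x)\,\E\Phi(y)\}^{1/2}$, \eqref{h3} follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{star}]
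By Lemma~\ref{red}, it suffices to prove \eqref{Z}. Every $\theta\in\Theta$ belongs to $\Theta(r)$ for some $r=2^jr_n$, $j\ge1$, with $r\le2nR(\theta)$. We therefore bound $r^{-1}\sup_{\Theta(r)}|Z_l|$ simultaneously for these values of $r$. In each case $r_n/\xi\to\infty$.

\emph{Cases (b) and (c).} Apply Lemma~\ref{chain} with $f=e$, $\tau^2=\max(K,1)$ and $t=j+\sqrt{r_n/\xi}$. The failure probabilities sum to $o(1)$. Since $\cH(2^jr_n)\le2^j\cH(r_n)$, the rate condition gives $\xi\{\cH(r)+t\}/r\to0$ uniformly in $j$. This proves \eqref{Z}.

\emph{Case (a).} The truncation level depends on $r$. Put
\[
\omega=\frac r{1+d_n},\qquad\tau=\omega^{1/16},\qquad\gamma=\frac{\alpha-2}{64}.
\]
Let $f_i$ be the centered version of $e_i1\{\|e_i\|\le\tau\}$, and let $g=\Sigma^{1/2}f$ and $\eta=\eps-g$. By Hoeffding's lemma, $f$ satisfies \eqref{sg}. Condition 1 and $n_i\le\kappa$ give $\E\|e_i\|^\alpha\le K\kappa^2$. Therefore
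\[
\E\|\eta_i\|^2\le K\kappa^3\tau^{2-\alpha}\lesssim\omega^{-4\gamma},\qquad\E\|g_i\|^2+\E\|\eps_i\|^2\lesssim1 .
\]

We have $\cH(r)\lesssim d_n+\sqrt r$ and $1\le\omega\le r$, so $\xi\{\cH(r)+\sqrt\omega\}/r\lesssim\omega^{-1/2}$. Lemma~\ref{chain} with $t=\sqrt\omega$ shows that, with probability at least $1-Ce^{-\sqrt\omega}$,
\begin{equation}\label{g}
\max_l\sup_{\Theta(r)}|Z_l(\theta,g)|\lesssim\omega^{-1/8}r .
\end{equation}
By Lemma~\ref{heavy} and Markov's inequality, outside an event of probability $\lesssim\omega^{-\gamma/2}$, all $\theta\in\Theta(r)$ satisfy
\begin{align*}
|\eta^TB\eps|+|g^TB\eta|+|\eta^TJb|&\le\omega^{-\gamma}r,\\
\|A\eta\|+\|A_d\eta\|+\|A_d^T\eta\|&\le\omega^{-\gamma}\sqrt r .
\end{align*}
The first line bounds $|Z_1(\theta,\eps)-Z_1(\theta,g)|$.

For $Z_2$, the second line shows that $\|A\eps-b\|$ and $\|Ag-b\|$ differ by at most $\omega^{-\gamma}\sqrt r$. Their $L^2$ norms differ by at most $(\E\|A\eta\|^2)^{1/2}\lesssim\omega^{-2\gamma}\sqrt r$. The $L^2$ norm of the first is at most $\sqrt r$, so by \eqref{g} all four quantities are $\lesssim\sqrt r$. Thus $|Z_2(\theta,\eps)-Z_2(\theta,g)|\lesssim\omega^{-\gamma}r$. The same argument applies to $Z_3$ and $Z_4$. Since $\gamma<1/8$, we conclude that
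\[
\Pr\Bigl\{\max_l\sup_{\Theta(r)}|Z_l(\theta,\eps)|>C\kappa^{C_1}\omega^{-\gamma}r\Bigr\}\le C\kappa^{C_1}\omega^{-\gamma/2},
\]
where $C_1$ is absolute.

At $r=2^jr_n$ we have $\omega=2^j\omega_n$, where $\omega_n=r_n/(1+d_n)$. The probabilities therefore sum to $O(\kappa^{C_1}\omega_n^{-\gamma/2})$. If the constant $c$ in the theorem is at least $128C_1$, this tends to zero, and so does $\kappa^{C_1}\omega_n^{-\gamma}$. This proves \eqref{Z}.

The equivalence with \eqref{thr} for bounded $\kappa$ follows from $\kappa^{-1}\le\xi\le\kappa^3$ and $d_n\le d_n(a)\le ad_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sel}]
Let $\delta=o_p(1)$ be the larger of the two suprema in \eqref{U}. When $\hat\Theta\subset\Theta$,
\[
(1-\delta)L(\hat\theta)\le(1+\delta)\inf_{\hat\Theta}L+o_p(r_n/n),\qquad\inf_{\hat\Theta}L\ge(1-\delta)r_n/n .
\]
This gives the first limit. The second follows from the first half of \eqref{U}. The same argument applies to $\CV^*$.
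\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: the loss.} For $V_0=W_0^{-1}$ and $s\le q$, let $\gamma_s=V_0u_s/(V_0)_{ss}-u_s$. Its $s$th coordinate is zero, and $\|\gamma_s\|\le9$. If $\bar\eps_{sj}$ is the mean error in cell $(s,j)$, then
\[
\hat\beta_{sj}-\beta_{sj}=(u_s+\gamma_s)^T\bar\eps_{sj}.
\]
At $W_0=\Sigma_0$ the vector $\gamma_s$ equals $\gamma_s^*=-u_{q+s}/2$. Put $\delta_s=\gamma_s-\gamma_s^*$.

Let $w_{sj}$ be $\sqrt\nu\,\bar\eps_{sj}$ with its $s$th coordinate set to zero, and let $\Sigma_{(s)}$ be its covariance matrix. Let $z_{sj}=\sqrt\nu(u_s+\gamma_s^*)^T\bar\eps_{sj}$. The $z_{sj}$ are independent $N(0,3/4)$ variables. They are independent of the $\sigma$-field $\mathcal F$ generated by the $w_{sj}$ and the within-cell deviations $\tilde\eps_i=\eps_i-\bar\eps_{sj}$. We have
\begin{equation}\label{L}
nL(W)=\sum_{s,j}(z_{sj}+\delta_s^Tw_{sj})^2 .
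\end{equation}
Hence $r_n=nR(\Sigma)=3p/4$. Also $A_{ii}=u_s(u_s+\gamma_s)^T/\nu$, so $h_n=O(1/\nu)$. Conditions 1$'$ and 3 hold with $m=1$ and $S_1=0$, and \eqref{par} gives $d_n=O(T^2)$. Part (i) now follows from Theorem~\ref{main}(b) and Corollary~\ref{sel}.

\emph{Step 2: the criterion.} In the rest of the proof $T/\ell\to3y/8$, and $c,C$ denote positive absolute constants. For subject $i$ in cell $(s,j)$, only the $s$th coordinate of the leave-out residual depends on $W$. That coordinate equals
\[
\frac{(\nu u_s+\gamma_s)^T\tilde\eps_i}{\nu-1}-\gamma_s^T\bar\eps_{sj}.
\]
The other coordinates are those of $\eps_i$. Thus the function $\CV(\cdot)$, and hence $\hat W$, is $\mathcal F$-measurable.

Let $\Omega_s=\ell^{-1}\sum_jw_{sj}w_{sj}^T$. Let $\hat\Sigma_s$ be the pooled within-cell sample covariance of the cells $(s,1),\dots,(s,\ell)$. The $\tilde\eps_i$ sum to zero in each cell, so up to a term that does not depend on $W$,
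\[
n\CV(W)=\ell\sum_s\Bigl\{\gamma_s^T\Omega_s\gamma_s+\frac{2\nu\gamma_s^T\hat\Sigma_su_s+\gamma_s^T\hat\Sigma_s\gamma_s}{\nu-1}\Bigr\}.
\]
The sample covariance of $k\ge T$ independent standard Gaussian vectors in $\mathbb R^T$ is within $C\sqrt{T/k}$ of $I$, with probability at least $1-2e^{-T}$ [Vershynin (2018), Theorem 4.6.1]. With probability tending to one, we therefore have, for all $s$,
\[
\|\Omega_s-\Sigma_{(s)}\|\le C\sqrt y,\qquad\|\hat\Sigma_s-\Sigma_0\|\le C/\sqrt\nu .
\]
We work on this event. Put $\zeta_s=(\Omega_s-\Sigma_{(s)})\gamma_s^*$ and $\mathcal Q(W)=\ell\sum_s\delta_s^T\Omega_s\delta_s$. Since $\gamma_s^T\Sigma_0u_s=-\gamma_s^T\Sigma_{(s)}\gamma_s^*$ and $p/\sqrt\nu=o(T^2)$,
\begin{equation}\label{D}
n\{\CV(W)-\CV(\Sigma)\}=\mathcal Q(W)+2\ell\sum_s\delta_s^T\zeta_s+o(T^2),
\end{equation}
uniformly on $\cW$. If $c_0$ is small enough, we also have
\begin{equation}\label{Q}
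\frac\ell4\sum_s\|\delta_s\|^2\le\mathcal Q(W)\le2\ell\sum_s\|\delta_s\|^2,\qquad
\|\zeta_s\|\le C\sqrt y,\qquad\ell\sum_s\|\zeta_s\|^2\le CT^2 .
\end{equation}

\emph{Step 3: a candidate with a smaller score.} Define a $q\times q$ matrix $H$ by $H_{ss}=0$ and, for $s'\ne s$,
\[
H_{ss'}=-u_{q+s'}^T\zeta_s=\tfrac12(\Omega_s)_{q+s',q+s}.
\]
Condition on the $(q+s)$th coordinates of all the $w_{sj}$. The off-diagonal entries of $H$ are then independent, and $H_{ss'}$ is $N\{0,a_s/(4\ell)\}$, where $a_s=(\Omega_s)_{q+s,q+s}$. On the event of Step 2, all $a_s$ lie in $[1/2,2]$. A $q\times q$ standard Gaussian matrix with its diagonal removed has operator norm at most $3\sqrt q$ and squared Frobenius norm at least $q^2/2$, with probability tending to one. Hence, with probability tending to one,
\[
\|H\|\le C\sqrt y,\qquad\ell\|H\|_F^2\ge cT^2 .
\]
For $0<t\le1$, let
\[
\Xi=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad W_0=\Sigma_0-t\Sigma_0\Xi\Sigma_0 .
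\]
Because $H_{ss}=0$, the matrix $\Sigma_0\Xi\Sigma_0$ has zero diagonal. For small $c_0$, $W_0$ is therefore a correlation matrix with eigenvalues in $[1/3,3]$. Its inverse is $\Sigma_0^{-1}+t\Xi+O(t^2y)$ in operator norm. It follows that $\delta_s=\frac34t\,\Xi u_s+O(t^2y)$ in Euclidean norm, uniformly in $s$. For this candidate, the two main terms of \eqref{D} sum to at most
\[
-\tfrac32t\ell\|H\|_F^2+Ct^2\ell qy\le(-ct+Ct^2)T^2 .
\]
Take $t$ to be a small absolute constant. Then \eqref{D} is at most $-cT^2$ at this candidate, and hence also at $\hat W$.

\emph{Step 4: the excess loss.} Since $\mathcal Q\ge0$, the linear term in \eqref{D} is at most $-cT^2$ at $\hat W$. By \eqref{Q} and the Cauchy--Schwarz inequality, its absolute value is at most $CT\sqrt{\mathcal Q(\hat W)}$. Thus $\mathcal Q(\hat W)\ge cT^2$ with probability tending to one. By \eqref{L}, with $\delta_s$ evaluated at $\hat W$,
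\[
nL(\hat W)-nL(\Sigma)=\mathcal Q(\hat W)+2\sum_{s,j}z_{sj}\delta_s^Tw_{sj}.
\]
Given $\mathcal F$, the last term is $N\{0,3\mathcal Q(\hat W)\}$, so it is $o_p\{\mathcal Q(\hat W)\}$. Finally, $nL(\Sigma)/r_n\to1$ in probability and $T^2/r_n\to y$. This proves (ii).
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{J. Econometrics} \textbf{47} 359--377.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Balcan, M.-F., Khodak, M., Sharma, D. and Talwalkar, A. (2022). Provably tuning the ElasticNet across instances. \emph{Adv. Neural Inf. Process. Syst.} \textbf{35}.

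Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Chen, X. and Yang, Y. (2021). Hanson--Wright inequality in Hilbert spaces with application to $K$-means clustering for non-Euclidean data. \emph{Bernoulli} \textbf{27} 586--614.

Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. \emph{Biometrika} \textbf{96} 529--544.

Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

Gao, Y., Zhang, X., Wang, S. and Zou, G. (2016). Model averaging based on leave-subject-out cross-validation. \emph{J. Econometrics} \textbf{192} 139--151.

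Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} \textbf{18} 131--148.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} \textbf{33} 1060--1077.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} \textbf{22} 835--866.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Ann. Statist.} \textbf{14} 1101--1112.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. \emph{Ann. Statist.} \textbf{15} 958--975.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} \textbf{73} 13--22.

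Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Ann. Statist.} \textbf{49} 393--410.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{53} 233--243.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}, no. 82.

Solnon, M., Arlot, S. and Bach, F. (2012). Multi-task regression using minimal penalties. \emph{J. Mach. Learn. Res.} \textbf{13} 2773--2812.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge Univ. Press, Cambridge.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} \textbf{36} 299--303.

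Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} \textbf{133} 167--178.

Xu, G. and Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. \emph{Ann. Statist.} \textbf{40} 3003--3030.

Young, E. H. and Shah, R. D. (2024). Sandwich regression for accurate and robust estimation in generalized linear multilevel and longitudinal models. arXiv:2412.06119.

Yu, D., Zhang, X. and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2487215.
\par\endgroup

\end{document}
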